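# Bounds for the concentration of nonlinear statistics in terms of first differences

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathbb T$ be an integrable function of independent random variables. Suppose that its linear Hoeffding part has variance 1 and sum of third absolute moments $\beta$, and let $G^2$ be the random Efron–Stein sum of its nonlinear part. We prove that the concentration function of $\mathbb T$ satisfies

$$(1-\theta-\varepsilon)\,Q(\mathbb T,\lambda)\le \lambda/\sqrt{2\pi}+\mathbb E\,(G-\theta)_+ +22\,\varepsilon^{-2}\beta$$

whenever $\theta\ge0$, $\varepsilon>0$ and $\theta+\varepsilon<1$. This strengthens a theorem of Alberink and Bentkus, in which the nonlinear part enters through the mean square of its second differences. For $0<\theta<1$, the coefficients of the first two terms are best possible in the limit $\varepsilon\to0$. We also give variants that need no moments, or no linear part. The results are applied to non-degenerate U-statistics of i.i.d. samples and to polynomials in random signs.

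*Key words and phrases:* Concentration function, Hoeffding decomposition, Efron–Stein sum, Stein's method, U-statistics, Rademacher polynomials.

*A.M.S. classification (2020):* 60E15, 62E20.

## 1 Introduction and results

We observe independent random variables $X_1,\dots,X_n$, whose laws on a common measurable space may differ. A statistic is a measurable real function $\mathbb T=\mathbb T(X_1,\dots,X_n)$. We seek upper bounds for its concentration function

$$Q(\mathbb T,\lambda):=\sup_{x\in\mathbb R}\mathbb P(x\le \mathbb T\le x+\lambda),\qquad\lambda\ge0.$$

If $\mathbb E|\mathbb T|<\infty$, the decomposition of Hoeffding (1948) writes $\mathbb T=\mathbb E\mathbb T+\mathbb T_1+\dots+\mathbb T_n$, where $\mathbb T_k$ collects the interactions of $k$ observations. The linear part is $\mathbb T_1=\sum_jT_j$, with $T_j=\mathbb E(\mathbb T\mid X_j)-\mathbb E\mathbb T$. Allowing infinite values, we put

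$$s^2:=\operatorname{var}\mathbb T_1,\quad \beta:=\sum_{j=1}^n\mathbb E|T_j|^3,\quad \gamma:=\sum_{k=2}^nk\operatorname{var}\mathbb T_k,\quad \Delta^2:=\sum_{k=2}^n\binom k2\operatorname{var}\mathbb T_k. \tag{1}$$

Thus $\gamma\le2\Delta^2$, and $\Delta^2/\gamma$ can be as large as $(n-1)/2$. Alberink and Bentkus (1999, Theorem 1.2) proved by Fourier analysis that, for $0<s<\infty$ and an absolute constant $c$,

$$Q(\mathbb T/s,\lambda)\le c\max\{\lambda,\ \beta/s^3,\ \Delta^2/s^2\}. \tag{2}$$

Later work on general statistics has mostly concerned normal approximation. The Berry–Esseen bound of Chen and Shao (2007, Theorem 2.1), see also Friedrich (1989), gives (2) with $\sqrt\gamma/s$ as the last term. For symmetric statistics of i.i.d. samples and of fixed Hoeffding order, Bentkus, Jing and Zhou (2009) studied an adjusted normal approximation. Jing, Liu, Wang and Zhou (2026) recently showed that its error is of order $\beta/s^3+\operatorname{var}(\mathbb T-\mathbb T_1)/s^2$, with a constant depending on the order. For concentration functions this leads back to (2).

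Other bounds rely on structure. Aizenman, Germinet, Klein and Warzel (2009) and Fox, Kwan and Sauermann (2021) treat functions that are monotone in each variable, or nearly so. For polynomials in random signs, the bound of Meka, Nguyen and Vu (2016) and its optimal form in Grebennikov (2026) are governed by the monomials of highest degree. In terms of the quantities (1), the best remainder we know of for an arbitrary statistic is the smaller of $\Delta^2/s^2$ and $\sqrt\gamma/s$.

Our aim is to find what the nonlinear part really costs. We show that first differences suffice, and that they matter only on the event where their total size is comparable to $s$. The theorems are stated below and proved in Section 2. Section 3 applies them to two classes of statistics.

Let $X'=(X_1',\dots,X_n')$ be an independent copy of the sample $X$, and let $\mathbb E'$ denote integration over $X'$. For a statistic $S$, let $S^j$ be its value when $X_j$ is replaced by $X_j'$, and define

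$$\nabla_jS:=S-S^j,\qquad G(S):=\Big(\tfrac12\sum_{j=1}^n\mathbb E'(\nabla_jS)^2\Big)^{1/2},\qquad G:=G(\mathbb T-\mathbb T_1).$$

The mean of the random variable $G(S)^2$ is the variance bound of Efron and Stein (1981). If $\mathbb E\mathbb T^2<\infty$, then $\mathbb EG^2=\gamma$. We begin with the bound that uses only this mean.

**Theorem 1.1.** *If $\mathbb E|\mathbb T|<\infty$ and $0<s<\infty$, then for every $\lambda\ge0$,*

$$Q(\mathbb T/s,\lambda)\le\lambda+5\beta/s^3+2\gamma/s^2. \tag{3}$$

This improves both of the remainders above, and it gives (2) with $c=10$. Alberink and Bentkus computed a constant, 850, only for their theorem on symmetric statistics of i.i.d. samples. If $\sigma^2:=\operatorname{var}\mathbb T$ is finite, one may replace $s$ by $\sigma$ in (3) after multiplying the right side by 3.

The main theorem uses only the upper tail of $G$.

**Theorem 1.2.** *Let $\mathbb E|\mathbb T|<\infty$ and $0<s<\infty$. If $\theta\ge0$, $\varepsilon>0$ and $\theta+\varepsilon<1$, then for every $\lambda\ge0$,*

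$$(1-\theta-\varepsilon)\,Q(\mathbb T/s,\lambda)\le\frac{\lambda}{\sqrt{2\pi}}+\mathbb E\Big(\frac Gs-\theta\Big)_+ +\frac{22}{\varepsilon^2}\,\frac{\beta}{s^3}. \tag{4}$$

Suppose for instance that $G\le\theta s$ almost surely, for a fixed $\theta<1$. Then the bound has order $\lambda+\beta/s^3$, just as for a sum. Yet the nonlinear part may carry a fixed share of the variance, in which case neither $\Delta^2/s^2$ nor $\sqrt\gamma/s$ tends to zero.

In general, taking $\theta=\frac12$ and $\varepsilon=\frac14$ and using $(2u-1)_+\le(2u)^p$, we obtain

$$Q(\mathbb T/s,\lambda)\le c\,\big(\lambda+\beta/s^3+\mathbb E(2G/s)^p\big)\qquad\text{for all }p\ge1, \tag{5}$$

with one absolute constant $c$. The case $p=2$ already implies (2).

The next theorem shows that the first two terms of (4) cannot be improved, apart from $\varepsilon$, and that the weights $k$ in $\gamma$ have the right order. A random sign takes the values $\pm1$ with equal probability.

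**Theorem 1.3.** *Consider all symmetric statistics with $s>0$ of any number of independent random signs.*

*(a) Let $\theta>0$, and let $\varphi\ge0$ be continuous on $[0,\infty)$ and zero on $[0,\theta]$. Suppose that, for some constants $A$ and $C$, all these statistics satisfy*

$$Q(\mathbb T/s,\lambda)\le A\lambda+\mathbb E\varphi(G/s)+C\beta/s^3,\qquad\lambda\ge0. \tag{6}$$

*Then $\theta<1$, and*

$$A\ge\frac1{(1-\theta)\sqrt{2\pi}},\qquad \varphi(u)\ge\begin{cases}1-\sqrt{2\pi}\,A\,(1-u),&0\le u\le1,\\ (u-\theta)/(1-\theta),&u\ge1.\end{cases}$$

*(b) If $0\le\omega_k=o(k)$, there is no constant $C$ for which they all satisfy*

$$Q(\mathbb T,0)\le C\Big(\beta/s^3+s^{-2}\sum_{k\ge2}\omega_k\operatorname{var}\mathbb T_k\Big).$$

At the lower limit for $A$, the two expressions bounding $\varphi$ coincide. We do not claim that the factor $22\varepsilon^{-2}$ in (4) is optimal.

Theorem 1.2 will be deduced from a statement without moment assumptions, in which the linear part can be chosen freely.

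**Theorem 1.4.** *Let $\mathbb T=L+R$, where $L=\sum_j\ell_j(X_j)$ for measurable real functions $\ell_j$, and $R$ is any statistic. Let $h>0$ and $\lambda\ge0$, and assume that*

$$v^2:=\tfrac12\sum_{j=1}^n\mathbb E\min\{(\nabla_jL)^2,h^2\}>0.$$

*Then, for $\theta$ and $\varepsilon$ as in Theorem 1.2,*

$$(1-\theta-\varepsilon)\,Q(\mathbb T,\lambda)\le\frac{\lambda}{\sqrt{2\pi}\,v}+\mathbb E\Big(\frac{G(R)}v-\theta\Big)_+ +\frac{7h}{\varepsilon v}. \tag{7}$$

*In addition,*

$$Q(\mathbb T,\lambda)\le\frac{\lambda+3h}v+\frac1{v^2}\sum_{j=1}^n\mathbb E\min\{h|\nabla_jR|,\ (\nabla_jR)^2\}. \tag{8}$$

For $R=0$ these are forms of the inequality of Esseen (1968) for sums.

When second differences are under control, they can be moved from the additive error into the constant. No linear part is needed for this.

**Theorem 1.5.** *Let $\mathbb E\mathbb T^2<\infty$, let $h,u>0$, and put $V:=\frac12\sum_j\mathbb E'\min\{(\nabla_j\mathbb T)^2,h^2\}$. For every $\lambda\ge0$,*

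$$Q(\mathbb T,\lambda)\le\mathbb P(V<u)+u^{-1}(\lambda/2+h)\,(\mathbb EV+2\Delta^2)^{1/2}. \tag{9}$$

*If also $s>0$, then with an absolute constant $c$,*

$$Q(\mathbb T/s,\lambda)\le\mathbb P(G>s/2)+c\,(1+\Delta/s)(\lambda+\beta/s^3). \tag{10}$$

By Theorem 1.3(a), the factor $1+\Delta/s$ cannot be dropped from (10).

The proofs build on the concentration inequality argument of Stein's method. The piecewise linear test function of Section 2.2, the truncation, and the comparison of a random variance with its mean come from that argument; see Ho and Chen (1978) and Chen and Shao (2007). The use of antisymmetric functions is due to Stein (1986). Here the test function is applied to the whole statistic, not only to its linear part. For Theorem 1.2 we use a test function whose Taylor remainder is controlled by its own derivative, for increments of every size. Coordinates in which the remainder works against the linear part can then be offset by the other coordinates, separately for each sample.

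Throughout, $y_+=\max\{y,0\}$, $[y]$ is the integer part of $y$, and $\mathbf 1\{\cdot\}$ is an indicator. The letter $I$ stands for an arbitrary interval $[x,x+\lambda]$.

## 2 Proofs of the Theorems

### 2.1 The Hoeffding decomposition and summation by parts

Let $\mathbb E_j$ integrate over $X_j$ only, and put $D_jS:=S-\mathbb E_jS$. The $D_j$ are commuting orthogonal projections in $L^2$. The Hoeffding components are

$$T_A=\prod_{j\in A}D_j\prod_{j\notin A}\mathbb E_j\,\mathbb T,\qquad \mathbb T_k=\sum_{|A|=k}T_A.$$

For square integrable $S$ and $j\ne k$,

$$\mathbb E(\nabla_jS)^2=2\,\mathbb E(D_jS)^2,\qquad \mathbb E(\nabla_j\nabla_kS)^2=4\,\mathbb E(D_jD_kS)^2, \tag{11}$$

because $\nabla_jS$ is a signed sum of two orthogonal copies of $D_jS$, and $\nabla_j\nabla_kS$ is a signed sum of four orthogonal copies of $D_jD_kS$. The projection $D_j$ retains exactly the $T_A$ with $j\in A$. Hence, if $\mathbb E\mathbb T^2<\infty$,

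$$\mathbb EG^2=\gamma,\qquad \mathbb EG(\mathbb T)^2=s^2+\gamma,\qquad \sum_{j<k}\mathbb E(D_jD_k\mathbb T)^2=\Delta^2. \tag{12}$$

Given any statistic $S$ and $h>0$, define

$$K_j:=\max\{-h,\min\{h,\nabla_jS\}\},\qquad V_j:=\tfrac12\mathbb E'K_j^2,\qquad \zeta_j:=\mathbb E'K_j,$$

and let $V:=\sum_jV_j$ and $\zeta:=\sum_j\zeta_j$. Interchanging $X_j$ and $X_j'$ changes the sign of $K_j$.

**Lemma 2.1.** *(a) For every bounded statistic $F$, we have $\frac12\sum_j\mathbb EK_j\nabla_jF=\mathbb E\zeta F$.*

*(b) If $S=L$ is as in Theorem 1.4, then $\mathbb EV=v^2$ and*

$$\mathbb E\zeta^2\le v^2,\qquad \mathbb E|\zeta|\le\sqrt{2/\pi}\,v+h,\qquad \mathbb E(v^2-V)_+\le hv/\sqrt8.$$

*(c) If $S=\mathbb T$ is square integrable, then $\mathbb E\zeta^2\le\mathbb EV+2\Delta^2$.*

Part (c) is a discrete form of the usual $L^2$ estimate for a divergence; compare Decreusefond and Halconruy (2019).

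*Proof of Lemma 2.1.* The interchange gives $\mathbb EK_jF^j=-\mathbb EK_jF$, which proves (a).

Next, let $\kappa(Y,Y')$ be a bounded antisymmetric function of two i.i.d. variables, and put $z(Y):=\mathbb E(\kappa\mid Y)$. Then $\mathbb Ez=0$, and

$$\mathbb Ez^2=\tfrac12\mathbb E\,\kappa(Y,Y')\,(z(Y)-z(Y'))\le(\tfrac12\mathbb E\kappa^2)^{1/2}(\mathbb Ez^2)^{1/2}.$$

So $\mathbb Ez^2\le\frac12\mathbb E\kappa^2$. Apply this to $K_j$ and to $\nabla_kK_j$, $k\ne j$, as functions of $(X_j,X_j')$ with all other variables fixed. We find

$$\mathbb E_j\zeta_j=0,\qquad \mathbb E\zeta_j^2\le\mathbb EV_j,\qquad \mathbb E(\nabla_k\zeta_j)^2\le\tfrac12\mathbb E(\nabla_kK_j)^2. \tag{13}$$

In case (b), $\zeta_j$ and $V_j$ depend on $X_j$ only, so (13) gives $\mathbb E\zeta^2\le v^2$. We use the mean central limit theorem of Goldstein (2010). It states that if the $Y_j$ are independent and centered, with total variance $\tau^2>0$, then the Wasserstein distance between $\sum_jY_j$ and $N(0,\tau^2)$ is at most $\tau^{-2}\sum_j\mathbb E|Y_j|^3$. Since $|\zeta_j|\le h$ and the absolute value is 1-Lipschitz, the bound for $\mathbb E|\zeta|$ follows. Also $0\le V_j\le h^2/2$, whence $\operatorname{var}V\le h^2v^2/2$ and

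$$\mathbb E(v^2-V)_+=\tfrac12\mathbb E|V-v^2|\le hv/\sqrt8.$$

For (c), note that $\zeta_j=D_j\zeta_j$ by (13). For $j\ne k$ it follows that

$$\mathbb E\zeta_j\zeta_k=\mathbb E(D_k\zeta_j)(D_j\zeta_k)\le\tfrac12\mathbb E(D_k\zeta_j)^2+\tfrac12\mathbb E(D_j\zeta_k)^2.$$

Truncation is 1-Lipschitz, so $|\nabla_kK_j|\le|\nabla_k\nabla_j\mathbb T|$. By (11) and (13), $\mathbb E(D_k\zeta_j)^2\le\mathbb E(D_jD_k\mathbb T)^2$. Sum over $j\neq k$, use (12), and add the diagonal terms from (13). $\square$

**Lemma 2.2.** *For $L=\mathbb T_1$ and $\beta<\infty$,*

$$s^2-\frac{4\beta}{\sqrt{27}\,h}\le v^2\le s^2.$$

*Proof of Lemma 2.2.* We have $\frac12\sum_j\mathbb E(\nabla_jL)^2=s^2$, and for real $y$,

$$y^2-\frac{2|y|^3}{\sqrt{27}\,h}\le\min\{y^2,h^2\}\le y^2.$$

If $T_j'$ is an independent copy of the centered variable $T_j$, then

$$\mathbb E|\nabla_jL|^3\le\mathbb E(T_j-T_j')^2(|T_j|+|T_j'|)=2\mathbb E|T_j|^3+2\,\mathbb ET_j^2\,\mathbb E|T_j|\le4\mathbb E|T_j|^3.$$

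Summing over $j$ gives the claim. $\square$

### 2.2 Proofs of Theorem 1.1, inequality (8) and Theorem 1.5

Let $\mathbb T=S+R$, form $K_j$, $V$ and $\zeta$ from $S$, and put $r_j:=|\nabla_jR|$. Let $g$ be bounded, nondecreasing and 1-Lipschitz. Let $e_j$ be the sign of $K_j$, with $e_j=1$ if $K_j=0$, and define

$$b_j(\rho):=K_j\{g(\mathbb T)-g(\mathbb T-K_j+e_j\rho)\},\qquad\rho\in\mathbb R.$$

The function $b_j$ is nonincreasing, with Lipschitz constant at most $|K_j|$. Moreover $K_j\nabla_jg(\mathbb T)=b_j(\rho^*)$, where

$$\rho^*=|K_j|-|\nabla_jS|-e_j\nabla_jR\le r_j.$$

Consequently

$$K_j\nabla_jg(\mathbb T)\ge b_j(\rho)-|K_j|\,(r_j-\rho)_+\qquad\text{for every }\rho. \tag{14}$$

**Lemma 2.3.** *For $0\le\theta<1$,*

$$(1-\theta)\,\mathbb EV\mathbf 1\{\mathbb T\in I\}\le(\lambda/2+h)\,\mathbb E|\zeta|+\tfrac12\sum_j\mathbb E|K_j|\,(r_j-\theta|K_j|)_+.$$

*Proof of Lemma 2.3.* Let $g(t)$ be $t-x-\lambda/2$, truncated at $\pm(\lambda/2+h)$. This function has slope 1 within distance $h$ of $I$. Therefore

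$$b_j(\theta|K_j|)=K_j\{g(\mathbb T)-g(\mathbb T-(1-\theta)K_j)\}\ge(1-\theta)K_j^2\,\mathbf 1\{\mathbb T\in I\}.$$

Insert this in (14), sum over $j$, and apply Lemma 2.1(a) with $F=g(\mathbb T)$. $\square$

Take $S=L$. Since $\mathbb EV\mathbf 1\{\mathbb T\in I\}\ge v^2\,\mathbb P(\mathbb T\in I)-\mathbb E(v^2-V)_+$, Lemmas 2.1(b) and 2.3 yield

$$Q(\mathbb T,\lambda)\le\frac h{\sqrt8\,v}+\frac1{1-\theta}\Big\{\frac{\lambda/2+h}v+\frac1{2v^2}\sum_j\mathbb E|K_j|(r_j-\theta|K_j|)_+\Big\}. \tag{15}$$

For $0\le y\le h$ and $r\ge0$ we have $y(r-y/2)_+\le\min\{hr,r^2\}$. So (15) with $\theta=\frac12$ proves (8).

*Proof of Theorem 1.1.* We may suppose that $s=1$ and that $\beta$ and $\gamma$ are finite. Take $L=\mathbb T_1$ and $h=4\beta/\sqrt3$. By Lemma 2.2, $v^2\ge\frac23$, and hence $h/v\le\sqrt8\,\beta$. Use (15) with $\theta=\frac14$. As $y(r-y/4)_+\le r^2$ and $\frac12\sum_j\mathbb Er_j^2=\gamma$, we get

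$$Q(\mathbb T,\lambda)\le\sqrt{2/3}\,\lambda+\big(1+\tfrac43\sqrt8\big)\beta+2\gamma,$$

which implies (3).

For the version with $\sigma$, observe that $\sigma^2-s^2\le\gamma/2$. Either $\gamma\ge\sigma^2$, and the bound is trivial, or $\sigma/s\le\sqrt2$, and it follows from (3). $\square$

*Proof of Theorem 1.5.* Take $S=\mathbb T$, $R=0$ and $\theta=0$ in Lemma 2.3. Then (9) follows from Lemma 2.1(c) and the inequality

$$\mathbb P(\mathbb T\in I)\le\mathbb P(V<u)+u^{-1}\,\mathbb EV\mathbf 1\{\mathbb T\in I\}.$$

For (10), suppose that $s=1$ and $\beta<\infty$, and take $h=4\beta/\sqrt3$. Let $V_L$ be the variable $V$ formed from $\mathbb T_1$ instead of $\mathbb T$. Its mean $v^2$ lies in $[\frac23,1]$, so

$$\mathbb P(V_L<\tfrac12)\le6\,\mathbb E(v^2-V_L)_+\le3h.$$

Since truncation is 1-Lipschitz, the triangle inequality gives $\sqrt V\ge\sqrt{V_L}-G$. Thus $V\ge\frac1{25}$ whenever $V_L\ge\frac12$ and $G\le\frac12$. Finally, $\mathbb EV\le1+\gamma\le1+2\Delta^2$ by (12). Now apply (9) with $u=\frac1{25}$. $\square$

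### 2.3 Proofs of inequality (7) and Theorem 1.2

Lemma 2.3 pays separately for every coordinate in which $r_j$ is large compared with $|K_j|$. To let the coordinates compensate each other, we need a different test function.

**Lemma 2.4.** *For $h>0$ and $0<\varepsilon<1$ there is a continuously differentiable function $g$ such that*

*(i) $|g|\le\lambda/2+4h/\varepsilon$ and $0\le g'\le1$;*

*(ii) $g'\ge1-\varepsilon$ on $[x-h,\,x+\lambda+h]$;*

*(iii) $|g(t+d)-g(t)-g'(t)d|\le g'(t)\,d^2/(2h)$ for all real $t$ and $d$.*

*Proof of Lemma 2.4.* Let $\chi(u):=u/(1+|u|)$, so that $\chi'(u)=(1+|u|)^{-2}$. We first check that

$$|\chi(z)-\chi(u)-\chi'(u)(z-u)|\le2\chi'(u)(z-u)^2. \tag{16}$$

As $\chi$ is odd, we may take $u\ge0$. Divide the expression between the bars by $\chi'(u)$. For $z\ge0$ the quotient is $-(z-u)^2/(1+z)$. For $z=-y<0$ it is

$$-u^2-\frac{y\,(2u+u^2-y)}{1+y},$$

whose modulus is at most $2u^2+2uy+y^2\le2(u+y)^2$. This proves (16).

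Put $x_1:=x-4h/\varepsilon$, $x_2:=x+\lambda+4h/\varepsilon$ and

$$g(t):=\frac12\int_{x_1}^{x_2}\chi\Big(\frac{t-y}{4h}\Big)\,dy.$$

Then $|g|\le(x_2-x_1)/2$, and

$$g'(t)=\frac1{8h}\int_{x_1}^{x_2}\chi'\Big(\frac{t-y}{4h}\Big)\,dy=\frac12\chi\Big(\frac{t-x_1}{4h}\Big)+\frac12\chi\Big(\frac{x_2-t}{4h}\Big).$$

This gives (i). On the interval in (ii), both arguments of $\chi$ exceed $\varepsilon^{-1}-1$, and $\chi(\varepsilon^{-1}-1)=1-\varepsilon$. Integrating (16) bounds the left side of (iii) by $(d/4h)^2\cdot8h\,g'(t)$, as required. $\square$

From now on $S=L$, and $g$ is the function of Lemma 2.4. In this subsection we write $G$ for $G(R)$. Define the statistic

$$B:=\tfrac12\sum_j\mathbb E'K_j\nabla_jg(\mathbb T).$$

**Lemma 2.5.** *For every value of the sample at which $G$ is finite,*

$$B\ge-\sqrt V\,(G-\sqrt V)_+. \tag{17}$$

*If also $\mathbb T\in I$, then*

$$B\ge(1-\varepsilon)V-\sqrt V\,G. \tag{18}$$

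*Proof of Lemma 2.5.* By the Cauchy–Schwarz inequality,

$$\tfrac12\sum_j\mathbb E'|K_j|\,r_j\le\sqrt V\,G. \tag{19}$$

If $\mathbb T\in I$, property (ii) gives $b_j(0)\ge(1-\varepsilon)K_j^2$. So (18) follows from (19) and (14) with $\rho=0$.

For (17), write $d=K_j-e_j\rho$. Property (iii) and $|K_j|\le h$ give, for every $\rho$,

$$b_j(\rho)\ge g'(\mathbb T)\big(K_jd-\tfrac12d^2\big)=\tfrac12g'(\mathbb T)\,(K_j^2-\rho^2).$$

The factor $g'(\mathbb T)$ depends neither on $j$ nor on $X'$. Let $\tau:=1$ if $G\le\sqrt V$, and $\tau:=\sqrt V/G$ otherwise. Using (14) with $\rho=\tau r_j$, and then (19), we obtain

$$B\ge\tfrac12g'(\mathbb T)\,(V-\tau^2G^2)-(1-\tau)\sqrt V\,G.$$

The first term is nonnegative, and $(1-\tau)G=(G-\sqrt V)_+$. $\square$

*Proof of (7).* By scaling, let $v=1$. We may suppose that $\lambda\le\sqrt{2\pi}$, that $h\le\frac17$, and that $G$ is almost surely finite, since otherwise the right side is at least 1.

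Large values of $V$ and $G$ may occur together in (17) and (18). We therefore multiply $B$ by a weight. Put

$$w:=\frac1{\max\{1,\sqrt V\}},\qquad m:=w\sqrt V=\min\{1,\sqrt V\}.$$

If $\mathbb T\in I$, then (18) gives

$$wB\ge(1-\varepsilon)m^2-mG\ge1-\theta-\varepsilon-(G-\theta)_+-(1-m^2).$$

If $\mathbb T\notin I$, then (17) gives

$$wB\ge-(G-m)_+\ge-(G-1)_+-(1-m)\ge-(G-\theta)_+-(1-m^2).$$

Here $1-m^2=(1-V)_+$. Taking expectations and using Lemma 2.1(b), we get

$$(1-\theta-\varepsilon)\,\mathbb P(\mathbb T\in I)\le\mathbb EwB+\mathbb E(G-\theta)_+ +h/\sqrt8. \tag{20}$$

It remains to bound $\mathbb EwB$. Interchanging $X_j$ and $X_j'$ in the term that contains $g(\mathbb T^j)$ gives

$$\mathbb EwB=\tfrac12\sum_j\mathbb EK_j\,g(\mathbb T)\,(w+w^j)=\mathbb E\,w\,\zeta\,g(\mathbb T)-\tfrac12\sum_j\mathbb EK_j\,g(\mathbb T)\,\nabla_jw.$$

As a function of $V$, the weight $w$ has Lipschitz constant $\frac12$. Since $V_k$ depends on $X_k$ only, $|\nabla_jw|\le\frac12|\nabla_jV_j|$. Hence $\sum_j\mathbb E|\nabla_jw|\le\sum_j\mathbb EV_j=1$. By Lemma 2.1(b) and Lemma 2.4(i),

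$$\mathbb EwB\le\Big(\frac\lambda2+\frac{4h}\varepsilon\Big)\Big(\sqrt{\frac2\pi}+\frac{3h}2\Big)\le\frac\lambda{\sqrt{2\pi}}+1.9\,h+4.1\,\frac h\varepsilon.$$

Together with (20) this proves (7), and so completes the proof of Theorem 1.4. $\square$

*Proof of Theorem 1.2.* Let $s=1$ and $\beta<\infty$. Take $L=\mathbb T_1$ and $h=8\beta/(\sqrt{27}\,\varepsilon)$. Lemma 2.2 gives $1-\varepsilon/2\le v^2\le v\le1$, so

$$v\,(1-\theta/v-\varepsilon/2)\ge1-\theta-\varepsilon>0.$$

Apply (7) with $\theta/v$ and $\varepsilon/2$ in place of $\theta$ and $\varepsilon$, and multiply by $v$. The result is

$$(1-\theta-\varepsilon)\,Q(\mathbb T,\lambda)\le\lambda/\sqrt{2\pi}+\mathbb E(G-\theta)_+ +14h/\varepsilon.$$

Since $112/\sqrt{27}<22$, this gives (4). $\square$

### 2.4 Proof of Theorem 1.3

As in the examples of Chen and Shao (2007) and of Bentkus, Jing and Zhou (2009), we use functions of a sum. Let the $X_j$ be random signs, let $W:=n^{-1/2}\sum_jX_j$, and let $Z$ be standard normal. Take a step function $\psi$ with finitely many jumps and $\mathbb E\psi(Z)=0$, and put

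$$f(t):=t+\int_0^t\psi(y)\,dy,\qquad \mathbb T:=f(W).$$

By symmetry, $\mathbb T_1=\mu_nW$ with $\mu_n=\mathbb EWf(W)$. The central limit theorem and the bound $\mathbb EW^4\le3$ give $\mu_n\to\mathbb EZf(Z)=\mathbb Ef'(Z)=1$. Thus $s\to1$ and $\beta/s^3=n^{-1/2}\to0$.

Let $q_j$ be the difference quotient of $f$ between $W$ and $W-2n^{-1/2}X_j$. Then

$$G^2=n^{-1}\sum_j(q_j-\mu_n)^2.$$

So $G$ is bounded uniformly in $n$, and it equals $|f'(W)-\mu_n|$ unless $W$ is within $2n^{-1/2}$ of a jump of $\psi$. It follows that $G/s\to|\psi(Z)|$ and $\mathbb T/s\to f(Z)$ in distribution.

Let $J:=[-\delta,\delta]$ and $p:=\mathbb P(Z\in J)$, so that $p\sim2\delta/\sqrt{2\pi}$ as $\delta\to0$. In each example we prescribe $\psi$ on $J$, with values in $[-u,0]$. Outside $J$ we let $\psi$ be the constant $a$ for which $\mathbb E\psi(Z)=0$. Then $0\le a\le up/(1-p)$.

(a) Apply (6) to an interval slightly larger than $f(J)$, let $n\to\infty$, and shrink the interval. With $|f(J)|$ denoting length, this gives

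$$p\le A\,|f(J)|+\mathbb E\varphi(|\psi(Z)|). \tag{21}$$

We take $\delta$ so small that $up/(1-p)\le\theta$, and hence $\varphi(a)=0$.

First let $0\le u\le1$ and $\psi=-u$ on $J$. Then (21) reads $p\le2\delta A(1-u)+p\,\varphi(u)$. Letting $\delta\to0$, we get

$$\varphi(u)\ge1-\sqrt{2\pi}\,A\,(1-u).$$

The choice $u=1$ shows that $\varphi(1)\ge1$, so $\theta<1$. The choice $u=\theta$ gives the bound for $A$.

Next let $u>1$, and divide $J$ into $N$ equal cells. In each cell, put $\psi=-u$ on a subinterval of relative length $(1-\theta)/(u-\theta)$, and $\psi=-\theta$ on the rest. Then $f'$ has integral zero over every cell, so $|f(J)|=O(1/N)$. As $N\to\infty$, (21) becomes

$$p\le p\,\varphi(u)\,\frac{1-\theta}{u-\theta},$$

which is the remaining assertion.

(b) Let $\psi=-1$ on $J$, so that $a=p/(1-p)$. Then $\mathbb T=0$ when $W\in J$, and so $\liminf_nQ(\mathbb T,0)\ge p$. Further,

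$$\gamma=\mathbb EG^2\to\mathbb E\psi(Z)^2=a,\qquad \sum_{k\ge2}\operatorname{var}\mathbb T_k\le\mathbb E(f(W)-W)^2\le(\delta+a)^2.$$

For each $\eta>0$ there is a $C_\eta$ with $\omega_k\le\eta k+C_\eta$ for all $k$. The bound in question would thus imply $p\le C\{\eta a+C_\eta(\delta+a)^2\}$. Dividing by $p$ and letting $\delta\to0$ gives $1\le C\eta$, which is false for small $\eta$. $\square$

## 3 Applications

### 3.1 U-statistics

Let the sample be i.i.d., let $2\le m\le n$, and let $H$ be a symmetric integrable kernel of $m$ arguments. Define

$$\mathbb T:=\frac{\sqrt n}m\binom nm^{-1}\sum_{j_1<\dots<j_m}H(X_{j_1},\dots,X_{j_m}),\qquad \ell(y):=\mathbb EH(y,X_2,\dots,X_m).$$

We assume that the statistic is non-degenerate, in the sense that

$$v^2:=\tfrac12\mathbb E\min\{(\ell(X_1)-\ell(X_2))^2,1\}>0.$$

For $m=2$, the Berry–Esseen bound of order $n^{-1/2}$ involves the third moment of $\ell$ and the moment of order $5/3$ of $H$ (Friedrich (1989)). Neither exponent can be lowered (Bentkus, Götze and Zitikis (1994)). Concentration bounds need less.

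**Corollary 3.1.** *Let $1\le p\le2$ and $N:=[(n-1)/(m-1)]$. Under the assumptions above, for every $\lambda\ge0$,*

$$Q(\mathbb T,\lambda)\le v^{-1}(\lambda+3n^{-1/2})+32\,v^{-2}N^{1-p}\,\mathbb E|H|^p. \tag{22}$$

*In particular, for a fixed kernel and distribution with $\mathbb E|H|^{3/2}<\infty$, we have $Q(\mathbb T,\lambda)\le C(\lambda+n^{-1/2})$, with $C$ independent of $n$ and $\lambda$. Already for $m=2$, this conclusion can fail if $3/2$ is replaced by any smaller exponent.*

*Proof of Corollary 3.1.* We apply (8) with $L=n^{-1/2}\sum_j\ell(X_j)$ and $h=n^{-1/2}$. The two meanings of $v$ then agree. We have $\nabla_1R=n^{-1/2}(U(X_1)-U(X_1'))$, where

$$U(y):=\binom{n-1}{m-1}^{-1}\sum_{2\le j_2<\dots<j_m\le n}\big(H(y,X_{j_2},\dots,X_{j_m})-\ell(y)\big).$$

Following Hoeffding (1963), write $U(y)$ as an average, over the permutations of $X_2,\dots,X_n$, of means of $N$ independent centered terms. The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum_iY_i|^p\le2\sum_i\mathbb E|Y_i|^p$ for independent centered $Y_i$ and $1\le p\le2$. With Jensen's inequality it gives

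$$\mathbb E|U(X_1)|^p\le8N^{1-p}\,\mathbb E|H|^p,\qquad \mathbb E|\nabla_1R|^p\le32\,n^{-p/2}N^{1-p}\,\mathbb E|H|^p.$$

Since $\min\{hr,r^2\}\le h^{2-p}r^p$, inequality (22) follows.

For the last assertion, fix $1<q<3/2$, and put $M_1:=10$ and $M_{i+1}:=2^{M_i}$. Let $Y$ take each of the values $\pm M_i$ with probability $M_i^{-q}$, and let it be zero otherwise. Let $X_j=(\xi_j,Y_j)$, where $Y_j$ is a copy of $Y$ and $\xi_j$ is an independent random sign. Take

$$H(X_1,X_2):=\xi_1(1-Y_2)+\xi_2(1-Y_1).$$

Then $\ell(X_1)=\xi_1$, $\mathbb E|H|^p<\infty$ for all $p<q$, and

$$\mathbb T=\frac1{\sqrt n\,(n-1)}\sum_j\xi_j\Big(n-1-\sum_{k\ne j}Y_k\Big).$$

Let $n=M_i+1$ with $i\geq 2$, and put $M:=M_{i-1}\le\log_2n$. Let $A_k$ be the event that $Y_k=n-1$ and $|Y_j|\le M$ for all $j\ne k$. These events are disjoint. As $q>1$, their union has probability $(1+o(1))\,n^{1-q}$ when $i\to\infty$.

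Given $A_k$, the other $Y_j$ are independent, symmetric and bounded by $M$. Therefore

$$\mathbb E(\mathbb T^2\mid A_k)\le\frac{(n-1)^2+n^2M^2}{n(n-1)^2}\le\frac{3M^2}n.$$

By Chebyshev's inequality, $\mathbb P(|\mathbb T|\le3Mn^{-1/2}\mid A_k)\ge\frac23$. Hence, for large $i$,

$$Q(\mathbb T,\ 6n^{-1/2}\log_2n)\ge\tfrac12n^{1-q}.$$

This rules out a bound of order $\lambda+n^{-1/2}$, and $q$ may be taken arbitrarily close to $3/2$. $\square$

### 3.2 Polynomials in random signs

Let $X_1,\dots,X_n$ be independent random signs, let $d\ge2$, and consider

$$\mathbb T=\sum_{|A|\le d}a_A\prod_{j\in A}X_j.$$

Here $s^2=\sum_ja_{\{j\}}^2$, $\beta=\sum_j|a_{\{j\}}|^3$ and $\gamma=\sum_{|A|\ge2}|A|\,a_A^2$. The last term of (2) is at least $\gamma/(2s^2)$. Theorem 1.2 replaces it by a term that, for fixed $d$, is exponentially small in a power of $s^2/\gamma$.

**Corollary 3.2.** *There is an absolute constant $c$ such that, for these polynomials with $s>0$ and $\gamma>0$, and for every $\lambda\ge0$,*

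$$Q(\mathbb T/s,\lambda)\le c\,\Big(\lambda+\frac\beta{s^3}+\exp\Big\{-\Big(\frac{s^2}{30\gamma}\Big)^{1/(d-1)}\Big\}\Big).$$

*Proof of Corollary 3.2.* Let $s=1$ and $y:=(30\gamma)^{-1/(d-1)}$. Taking $c\ge e$, we may suppose that $y\ge1$.

Let $R_j$ be the partial derivative of the multilinear polynomial $\mathbb T-\mathbb T_1$ with respect to $X_j$. Then $G^2=\sum_jR_j^2$, and $R_j$ has degree at most $d-1$. Bonami's inequality (O'Donnell (2014), Theorem 9.21) states that $\|P\|_p\le(p-1)^{k/2}\|P\|_2$ for $p\ge2$ and every polynomial $P$ of degree at most $k$ in random signs. With Minkowski's inequality it gives

$$\|G\|_p^2\le\sum_j\|R_j\|_p^2\le(p-1)^{d-1}\gamma.$$

For $p=1+y$ we obtain $\mathbb E(2G)^p\le(2/15)^{p/2}\le e^{-y}$. Now apply (5). $\square$

For fixed $d$, the power $1/(d-1)$ cannot be increased. To see this, let $\mathbb T=W(1-\overline Y_1\cdots\overline Y_{d-1})$. Here $W$ is a normalized sum of signs, and the $\overline Y_i$ are the means of $d-1$ disjoint blocks of $m$ further signs. Then $s=1$, $\gamma=d\,m^{1-d}$ and $\mathbb P(\mathbb T=0)\ge2^{-m(d-1)}$, while $\beta$ tends to zero as the number of terms in $W$ grows.
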